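\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools,amsmath,amssymb,amsfonts}

\newcommand\umax{u_\text{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Sharp saturation thresholds for the passively safe impulsive control of spacecraft formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large impulses must be to reconfigure a spacecraft formation without losing passive safety. We consider the linearized motion of $N$ chasers about a passive target with mean motion $n$ and eccentricity $e<1$. Impulses are fired one at a time, obey a dwell time, and may have any Euclidean norm up to $\umax$. The transfer time is free. Passive safety means that, before and after each impulse, free motion keeps all spacecraft more than $\rho$ apart in the plane normal to the flight direction. We prove that, for every $N$, all safe configurations of orbits can be safely reached from one another if and only if $\umax>\frac{n\rho}{2}\sqrt{(1-e)/(1+e)}$. Above this threshold, we construct maneuvers with polynomially bounded fuel. At or below it, the reachable sets are topological classes, whose number is $N^{(5+o(1))N}$. A second threshold governs consumption. For formations of fixed shape and growing size, the ratio of the optimal fuel with and without the safety constraint tends to one for all shapes if and only if $\umax\geq 2n\rho/(1-e)$.
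\end{abstract}

\section{Introduction}
Servicing, inspection and distributed sensing missions place several spacecraft on nearly identical orbits, where the loss of propulsion may end in a collision. Their trajectories are therefore required to be passively safe, meaning that the vehicles stay apart if the remaining firings never take place. The along-track separation is the hardest quantity to predict, so a standard criterion relies only on the distance in the radial and cross-track directions~\cite{DM06}. It is usually evaluated on the Hill-Clohessy-Wiltshire (HCW) model~\cite{CW}, whose counterpart for eccentric orbits is the Tschauner-Hempel model~\cite{TH}.

Many works enforce some form of passive safety within a trajectory optimizer, see e.g.~\cite{BH08,GD23,Down26}, or through a prescribed swarm geometry~\cite{KD18}. Hybrid systems theory~\cite{GST} has provided impulsive rendezvous laws with stability guarantees~\cite{Brentari,SVZ,DelCarro}, and barrier conditions under a dwell time are available~\cite{BP23}. In particular, Seuret, Vazquez and Zaccarian~\cite{SVZ} handle saturated impulses by means of functions that remain constant in free motion, and they list safety constraints, formations and eccentric orbits as open directions. To our knowledge, none of these works characterizes when a passively safe maneuver exists. The geometric ingredients of that question are classical: two Keplerian orbits may be linked or unlinked~\cite{KV99}, and families of skew lines fall into many isotopy classes~\cite{Viro}.

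This paper answers the question for any number of chasers and any eccentricity $e<1$, under the linearized model, the transverse separation criterion and a free transfer time. Following~\cite{SVZ}, we use saturated impulses with a dwell time and a state that only changes at jumps. The safe states form a disconnected set, because orbits cannot pass continuously through each other without meeting. A jump can nevertheless carry one orbit across another. We find the exact saturation level above which this makes all safe states mutually reachable, and show that it does not depend on the number of spacecraft. We also find the exact level from which safety has an asymptotically negligible fuel cost in large formations of fixed shape.

The paper is organized as follows. Section~\ref{sec:pb} presents the model and the two thresholds. Sections~\ref{sec:below} and~\ref{sec:above} describe what can be reached below and above the first threshold, and Section~\ref{sec:fuel} deals with the second one. Section~\ref{sec:kepler} transfers the first threshold, locally and to leading order, to the two-body problem. An illustration is given in Section~\ref{sec:num}, and Section~\ref{sec:concl} concludes.

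\section{Problem Statement}\label{sec:pb}
A passive target, labelled $0$, follows a Keplerian orbit with mean motion $n$ and eccentricity $e\in[0,1)$. It is accompanied by $N\geq1$ maneuverable chasers.

\subsection{Relative motion model}
We describe the target's orbit in units where its semi-major axis and mean motion equal one. The linearized equations do not depend on the first choice, and the second one only divides the impulses by $n$. Let $f$ and $E$ be the true and eccentric anomalies, and $b=\sqrt{1-e^2}$. The target's position and velocity are
\begin{align*}
P&=r(\cos f,\sin f)=(\cos E-e,\;b\sin E),\\
V&=(-\sin E,\;b\cos E)/r,
\end{align*}
where $r=1-e\cos E=b^2/(1+e\cos f)$. The speed $v=|V|$ ranges from $\sqrt{(1-e)/(1+e)}$ at apoapsis ($f=\pi$) to the inverse of this value at periapsis ($f=0$).

Let $x$ be the relative position of a chaser along the outward in-plane normal $(V_2,-V_1)/v$, and let $z$ be its out-of-plane position. For $e=0$, these are the HCW coordinates $r_x$ and $r_z$. Write $A\wedge B=A_1B_2-A_2B_1$. A planar Keplerian motion conserves
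\begin{equation}\label{eq:integrals}
h=P\wedge V,\qquad \mathbf e=h\,(V_2,-V_1)-P/|P|,
\end{equation}
and satisfies $|P|+\mathbf e\cdot P=h^2$. Linearizing this identity about the target, for which $h=b$, gives
\begin{equation}\label{eq:x}
b\,v\,x=2b\,\delta h-\delta\mathbf e\cdot P .
\end{equation}
Moreover, $z$ obeys $\ddot z=-z/r^3$, as do both components of $P$. Hence the transverse free motions are the closed curves
\begin{equation}\label{eq:w}
\begin{aligned}
w(f)&=(x,z)=\big(\alpha(f)p(f),\;r(f)q(f)\big),\\
p(f)&=a_0+a_1\cos f+a_2\sin f,\\
q(f)&=a_3\cos f+a_4\sin f,
\end{aligned}
\end{equation}
where $\alpha>0$ is the multiple of $r/v$ such that $\alpha(\pi)=1$. They form a five-dimensional space $W$. An element of $W$ specifies the orbit of a chaser, but not its position along that orbit.

The chaser has the same period as the target when $b\,\delta h=-e\,\delta\mathbf e_1$. By \eqref{eq:x}, this means
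\begin{equation}\label{eq:driftfree}
vx\in\operatorname{span}\{\cos E+e,\;\sin E\}.
\end{equation}
These \emph{drift-free} motions form a four-dimensional subspace $W_0$. A \emph{formation} is an element $\xi=(w_1,\dots,w_N)$ of $W^N$, and we set $w_0=0$.

\subsection{Propulsive model and constraints}
Consider an impulse $u=(u_{\rm p},u_z)\in\mathbb R^2\times\mathbb R$ fired at anomaly $\phi$. A subscript $\phi$ denotes values at the firing, and $\Delta=E-E_\phi$. From \eqref{eq:integrals},
\[
\delta h=P_\phi\wedge u_{\rm p},\quad
\delta\mathbf e\cdot P=\delta h\,(P\wedge V_\phi)+b\,P\wedge u_{\rm p},
\]
and a direct computation gives
\begin{equation}\label{eq:PV}
P\wedge V_\phi=b\big(1-(1-\cos\Delta)/r_\phi\big).
\end{equation}
Substituting in \eqref{eq:x} and restoring $n$, the impulse adds to $w$ the element $g_\phi u\in W$ defined by
\begin{equation}\label{eq:g}
\begin{aligned}
(g_\phi u)(f)&=\frac1n\Big(\frac{Q\wedge u_{\rm p}}{v},\;Z u_z\Big),\\
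Q&=P_\phi-P+(1-\cos\Delta)P_\phi/r_\phi,\\
Z&=\frac{P_\phi\wedge P}{b}=\sin\Delta-e(\sin E-\sin E_\phi).
\end{aligned}
\end{equation}
Here $Z$ is the out-of-plane solution with zero value and unit velocity at the firing.

The impulses satisfy $|u|\leq\umax$ in the Euclidean norm, with $\umax>0$. As in~\cite{SVZ}, there is no minimum impulse bit. One chaser fires at a time, and firings are separated by an arbitrary dwell time $\tau_D>0$.

The \emph{clearance} of a formation is
\[
m(\xi)=\min_{0\leq k<j\leq N}\;\min_f\;|w_j(f)-w_k(f)|.
\]
This function is continuous, and $m(L\xi)=Lm(\xi)$ for $L>0$. Given a keep-out radius $\rho>0$, the \emph{safe set} is $\mathcal S=\{\xi:m(\xi)>\rho\}$. In a safe formation, free motion keeps all distances above $\rho$ forever, whatever the along-track offsets. Criteria that take credit for along-track separation are not covered by our results.

\subsection{Control objectives}
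A \emph{safe maneuver} is a finite sequence of admissible impulses such that $\xi\in\mathcal S$ before and after each of them. Its \emph{fuel} is the sum of the norms of the impulses, and its duration is free. We wish to know when a safe maneuver joins two formations, and at what cost. The answers depend on
\begin{equation}\label{eq:thresholds}
u_1=\frac{n\rho}{2}\sqrt{\frac{1-e}{1+e}},\qquad u_2=\frac{2n\rho}{1-e}.
\end{equation}
More precisely, our contributions are:
\begin{itemize}
\item for $\umax\leq u_1$, a characterization of the reachable sets and the growth rate of their number;
\item for $\umax>u_1$, a safe maneuver between any two safe formations, with polynomially bounded fuel;
\item a proof that the relative fuel cost of safety vanishes for all fixed shapes, as their size grows, exactly when $\umax\geq u_2$.
\end{itemize}

\subsection{Hybrid Dynamical Systems framework}
In the language of~\cite{GST}, the state $(\xi,f,\tau)$ flows according to
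\[
\dot\xi=0,\qquad \dot f=n(1+e\cos f)^2/b^3,\qquad\dot\tau=1.
\]
When $\tau\geq\tau_D$, the controller may trigger the jump $w_j^+=w_j+g_fu$, $\tau^+=0$, for one $j\geq1$. Every anomaly recurs, so any finite list of impulses and firing anomalies can be executed. A safe maneuver can also be reversed, by firing the opposite impulses in the opposite order.

Following~\cite{Neustadt}, define
\[
\|w\|=\inf\Big\{\sum_i|u^i|:\ \sum_ig_{\phi_i}u^i=w\Big\},\quad \|\xi\|=\sum_j\|w_j\|.
\]
Items (a) and (b) below show that these are norms. Since impulses can be split, $\|\xi'-\xi\|$ is the optimal fuel from $\xi$ to $\xi'$ when safety is ignored, for every $\umax$.

\begin{lemma}\label{lem:g}
The impulse response \eqref{eq:g} has the following properties.
\begin{itemize}
\item[(a)] $|(g_\phi u)(f)|\leq2\rho|u|/u_1$ for all $\phi,u,f$.
\item[(b)] A forward tangential impulse of size $\lambda u_1$ at periapsis adds $\lambda\rho(1-\cos f)$ to $p$. Three tangential and two out-of-plane impulses, at suitable anomalies, yield a basis of $W$.
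\item[(c)] The $z$ component of $(g_\phi u)(0)$ has modulus at most $2\rho|u|/u_2$.
\item[(d)] For every $f$ and every unit vector $\nu=(\nu_x,\nu_z)$ with $\nu_x\neq0$, there are $\phi$ and $u$ with $|u|=u_2$ and $\nu\cdot(g_\phi u)(f)>2\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
The ellipse has diameter $2$, so $|Q|\leq4$. Also $|Z|\leq3$ and $1/v\leq\sqrt{(1+e)/(1-e)}$, which gives (a).

By \eqref{eq:PV}, $Q\wedge V_\phi=2b(1-\cos\Delta)/r_\phi$. A tangential impulse thus adds a nonzero multiple of $1-\cos(E-E_\phi)$ to $vx$, and three distinct anomalies give independent functions. Two non-collinear positions $P_\phi$ give independent functions $Z$. At periapsis $v_\phi=b/r_\phi$, so $x$ increases by $2|u|(1-\cos E)/(nv)$, which equals $2\rho|u|/u_1$ at $f=\pi$. Since $(1+e)(1-\cos E)=r(1-\cos f)$, (b) follows.

At $f=0$ we have $Z=-(1-e)\sin E_\phi$, which gives (c).

For (d), take $E_\phi=E\pm\pi/2$, so that $|Z|=|r\pm e\sin E|$. One of the two signs gives $|Z|\geq r\geq1-e$. Moreover $Q=\mu P_\phi-P$ with $\mu\geq1$, and $r_\phi r-P_\phi\cdot P=b^2(1-\cos\Delta)=b^2$. Hence
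\[
|Q|^2=(\mu r_\phi-r)^2+2\mu b^2\geq2b^2,
\]
and $|Q|/v\geq\sqrt2(1-e)$. The maximum of $\nu\cdot(g_\phi u)(f)$ over $|u|=u_2$ is therefore at least $2\rho\sqrt{2\nu_x^2+\nu_z^2}>2\rho$.
\end{proof}

\begin{lemma}\label{lem:follow}
Consider a piecewise smooth path in $\mathcal S$, of length $l$ for the norm $\|\cdot\|$. For any $\umax,\varepsilon>0$, its endpoints are joined by a safe maneuver with fuel at most $l+\varepsilon$. They are also joined by one that uses only tangential and out-of-plane impulses, with fuel at most $C(e)\,l$. In both cases the formation remains safe if an impulse is only partly delivered.
\end{lemma}

\begin{proof}
Since $\mathcal S$ is open, we may replace the path by an inscribed polygon in $\mathcal S$. Write each side as a finite sum of impulse responses, either with nearly optimal fuel or in the basis of Lemma~\ref{lem:g}(b). Divide these impulses by $M$ and fire the resulting list $M$ times. The fuel is unchanged, while the impulses and the deviations from the side are $O(1/M)$. It suffices to take $M$ large.
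\end{proof}

\section{Reconfiguration below the first threshold}\label{sec:below}
Let $\Omega=\{\xi:m(\xi)>0\}$ be the set of formations whose orbits do not meet. We call its connected components \emph{classes}. They do not depend on $\rho$, and each contains safe formations, by dilation.

\begin{theorem}\label{thm:below}
Let $\umax\leq u_1$. Two safe formations are joined by a safe maneuver if and only if they belong to the same class.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:g}(a), a jump changes each vector $w_j(f)-w_k(f)$ by at most $2\rho$. At any point of the segment $[\xi,\xi^+]$, this vector is within $\rho$ of its value at the nearer endpoint, whose norm exceeds $\rho$. The segment thus lies in $\Omega$, and the class is preserved.

Conversely, two safe formations $\xi,\xi'$ in one class are joined by a polygon $\Gamma\subset\Omega$. By compactness, $L\Gamma\subset\mathcal S$ for some $L\geq1$. The segments $[\xi,L\xi]$ and $[L\xi',\xi']$ also lie in $\mathcal S$, so Lemma~\ref{lem:follow} applies.
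\end{proof}

\begin{remark}\label{rem:finite}
With integrable thrust accelerations in place of impulses, $\xi$ is continuous in time. A transfer between safe formations of different classes then forces the clearance of some pair to fall from $\rho$ to $0$ and to recover. By Lemma~\ref{lem:g}(a), that pair spends a combined velocity increment of at least $u_1$ while it is unsafe. In particular, a change of class can never be protected against every interruption of a burn.
\end{remark}

To tell classes apart, we use the nodal comparison behind the linking coefficient of~\cite{KV99}. If $q\neq0$ in \eqref{eq:w}, then $q$ has two simple zeros $f^\pm$, the \emph{nodes}, with $\pm q'(f^\pm)>0$. We call $s^\pm(w)=p(f^\pm)$ the \emph{offsets} of $w$. The curve $w$ meets the origin exactly when an offset vanishes. Every curve meeting the origin, including those with $q=0$, is a zero of the quartic
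\begin{equation}\label{eq:R}
R(w)=a_0^2(a_3^2+a_4^2)-(a_1a_4-a_2a_3)^2,
\end{equation}
which equals $(a_3^2+a_4^2)s^+s^-$ when $q\neq0$.

For a curve avoiding the origin, let $\chi^\pm(w)$ be the sign of $s^\pm(w)$ if $q\neq0$, and the constant sign of $p$ if $q=0$. These functions are locally constant. The signs $\chi^\pm(w_j-w_k)$ are therefore constant on each class.

\begin{theorem}\label{thm:count}
There are four classes for $N=1$, and at least four for every $N$. As $N\to\infty$, the number of classes is $N^{(5+o(1))N}$, and $N^{(4+o(1))N}$ of them contain a drift-free formation.
\end{theorem}

\begin{proof}
Let $N=1$. A small perturbation, a shift of the argument of $(p,q)$ and a scaling of $q$ bring $q$ to $\sin f$ within $\Omega$. Each choice of signs for $p(0)$ and $p(\pi)$ then defines a nonempty convex set. This gives exactly four classes. For larger $N$, $\Omega$ is dense by \eqref{eq:R}, so the four values of $(\chi^+(w_1),\chi^-(w_1))$ still occur.

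Now let $W'$ be $W$ or $W_0$, with dimension $d$. We count the classes meeting $(W')^N$. Warren's theorem~\cite[Thm 2]{Warren} states that the complement of the zero sets of $M$ polynomials of degree at most $k$ in $\mathbb R^D$ has at most $2(2k)^D\sum_{i\leq D}2^i\binom Mi$ components. Apply it on $(W')^N$ to the $N(N+1)/2$ polynomials $R(w_j-w_k)$, none of which is identically zero. Their common complement is dense and lies in $\Omega$, so there are at most $(CN)^{dN}$ classes.

The lower bound uses the grid construction of~\cite{Sauermann}. The differential of $s^+$ at $w$, in a direction $(\tilde p,\tilde q)$, is
\begin{equation}\label{eq:ds}
\tilde p(f^+)-\frac{p'(f^+)}{q'(f^+)}\,\tilde q(f^+).
\end{equation}
The node $f^+$ may be placed anywhere. The plane \eqref{eq:driftfree} contains a nonzero function vanishing there, and this zero is simple since $e<1$. Scaling that function, the ratio in \eqref{eq:ds} takes any real value at points of $W'$ where $s^+=0$. Only the zero direction is annihilated by all these differentials. We can thus pick $\omega_1,\dots,\omega_d\in W'$ with $s^+(\omega_i)=0$, at which the differentials form a basis of the dual of $W'$. Let $\beta_1,\dots,\beta_d\in W'$ be the dual basis.

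Set $M=\lfloor N/\log N\rfloor$. Place $dM$ reference chasers at
\[
\omega_{il}=-\omega_i+\varepsilon(l-\tfrac12)\beta_i,\qquad 1\leq i\leq d,\ 1\leq l\leq M.
\]
Place each remaining chaser at any point $w=\varepsilon\sum_ik_i\beta_i$ with $k\in\{1,\dots,M\}^d$. Then
\[
s^+(w-\omega_{il})=\varepsilon(k_i-l+\tfrac12)+O(\varepsilon^2).
\]
For small $\varepsilon$, the signs of these numbers determine $k$. They persist under a small perturbation into $\Omega\cap(W')^N$. Different assignments thus give different classes, and there are $M^{d(N-dM)}=N^{(d-o(1))N}$ assignments.
\end{proof}

\begin{remark}
For $e=0$, a drift-free chaser has $w_j=M_j(\cos f,\sin f)^\top$ with $M_j\in\mathbb R^{2\times2}$. Such a formation lies in $\Omega$ exactly when all differences $M_j-M_k$ are invertible. The graphs of the $M_j$ are then pairwise skew lines of real projective space, the objects studied in~\cite{Viro}.
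\end{remark}

\section{Reconfiguration above the first threshold}\label{sec:above}
When $\umax$ barely exceeds $u_1$, a crossing needs a very particular geometry, and the other spacecraft may stand in its way. We create this geometry by moving the whole formation. A dilation makes room, a stretch of the out-of-plane motion reduces safety to a condition at the nodes, and a rotation brings the relevant node to apoapsis. The chasers are then lifted one by one to separate altitudes.

\begin{theorem}\label{thm:above}
Let $\umax>u_1$. For every $N$, any two safe formations are joined by a safe maneuver made of tangential and out-of-plane impulses. If $|w_j(f)|\leq\Lambda$ in both formations, for all $j$ and $f$, its fuel is at most $CN^8n\Lambda^2/\rho$, where $C$ depends only on $e$ and $\umax/u_1$. All but at most $2N(N+1)$ of its impulses remain safe when partly delivered.
\end{theorem}

\begin{proof}
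Choose units with $n=\rho=1$, so that $\Lambda>1$. Let $\lambda=\umax/u_1>1$ and $G=\lambda/\min\alpha\geq\lambda$. All constants depend only on $e$ and $\lambda$. The set of stacked formations
\[
\mathcal A=\{\xi:\ p_j(f)-p_k(f)\geq G\ \text{ for all $f$ and $j>k$}\}
\]
is convex and contained in $\mathcal S$. By reversibility and Lemma~\ref{lem:follow}, it suffices to lead a safe formation to $\mathcal A$ through paths in $\mathcal S$ and at most $N(N+1)$ additional impulses, with total length $O(N^8\Lambda^2)$. We write $s_{jk}^\pm=s^\pm(w_j-w_k)$ for $j>k$.

\emph{Step 1: separating the offsets.} Dilate the formation by $K=C_1N^3$. Then add independent uniform variables in $[-cK,cK]$ to its $5N$ coefficients. For small $c$, the clearance stays above $K/2$ along this second segment. For large $C_1$, the segment is safe and all offsets have modulus at least $2G$. We claim that, with positive probability,
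\begin{itemize}
\item[(i)] every $q_j-q_k$ has amplitude at least $cK/(2N)$;
\item[(ii)] for each $j$, the $2j$ offsets $s^\pm_{jk}$, $k<j$, are at least $2G$ apart.
\end{itemize}
A given pair violates (i) with probability at most $\pi/(16N^2)$, and there are at most $N^2$ pairs. Now fix the $q_j$. Each of the $O(N^3)$ differences in (ii) is an affine function of the remaining variables, with a coefficient of modulus at least one. Indeed, $s^\pm_{jk}-s^\pm_{jl}$ with $k>l$ contains the constant term of $p_k$, and $s^+_{jk}-s^-_{jk}$ contains $2(a_1\cos f^++a_2\sin f^+)$, where $a_1,a_2$ belong to $p_j$. Each difference is thus smaller than $2G$ in modulus with probability at most $2G/(cK)$. The claim follows for large $C_1$.

Fix such a perturbation. There is now a number $X=O(K\Lambda)$, with $X\geq G$, bounding all $|p_j|$ and $|q_j|$.

\emph{Step 2: reduction to the nodes.} Multiply all $q_j$ by a factor growing from $1$ to $D=C_2N^2\Lambda$. The clearance does not decrease, and the offsets do not change.

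In the rest of the proof, all $p_j$ remain $O(NX)$, and all $q_j-q_k$ keep an amplitude of at least $A=cKD/(2N)$. Consider a pair with relative curve $(x,z)$. If $|z(f)|\leq1$, then $f$ is within $O(1/A)$ of a node. The value $x(f)$ then differs from the value at that node by $O(NX/A)=O(1/C_2)$. Take $C_2$ so that this error is below $\lambda-1$. It follows that the formation is safe as soon as
\begin{equation}\label{eq:nodal}
\alpha(f^\pm_{jk})\,|s^\pm_{jk}|\geq\lambda\quad\text{at all nodes $f^\pm_{jk}$ of all pairs.}
\end{equation}
A node satisfies \eqref{eq:nodal} if its offset has modulus at least $G$. At $f=\pi$, modulus $\lambda$ is enough.

\emph{Step 3: stacking.} For $j=N,N-1,\dots,1$ in turn, replace $p_j$ by $p_j+t$, with $t$ growing from $0$ to $4jX$. Offsets not involving $j$ keep a modulus of at least $2G$. So do the offsets between $j$ and the chasers already lifted. Each of the other offsets has the form $s+t$, where $s$ is its value after Step 1 and $2G\leq|s|\leq2X$.

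Condition \eqref{eq:nodal} can therefore fail only on the intervals $|t+s|<G$ with $s<0$. They lie in $(0,4jX)$, they are disjoint by (ii), and there are at most $2j$ of them. At the center of such an interval, one offset is zero and all the others have modulus at least $2G$.

\emph{Step 4: crossing an interval.} At its left end, all offsets have modulus at least $G$. Shift the argument of all $p_k$ and $q_k$ continuously by a common angle, until the node of interest is at $f=\pi$. This rotation preserves offsets and amplitudes, so it is safe.

Let $p_*$ be the rotated value of $p_j$ at the center of the interval. Move $p_j$ as follows:
\[
p_*-G\ \to\ p_*-\lambda\ \Rightarrow\ p_*-\lambda\cos f\ \to\ p_*+G .
\]
The single arrows are segments. The double arrow is one tangential impulse of size $\umax$ at periapsis, by Lemma~\ref{lem:g}(b). The offset at $f=\pi$ lies in $[-G,-\lambda]$ on the first segment and in $[\lambda,G]$ on the second. Since $|p_j-p_*|\leq G$ throughout, all other offsets keep a modulus of at least $G$. Both segments thus satisfy \eqref{eq:nodal}. Undoing the rotation brings us to the right end of the interval.

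The procedure ends in $\mathcal A$ after at most $\sum_j2j=N(N+1)$ crossings. All coefficients remain $O(DX)=O(N^5\Lambda^2)$. The path consists of $O(N^2)$ segments and rotations, each of length $O(N^6\Lambda^2)$, which gives the stated bound.
\end{proof}

Theorems~\ref{thm:below}, \ref{thm:count} and~\ref{thm:above} show that all safe formations are mutually reachable if and only if $\umax>u_1$. For $e=0$, the maneuvers can be built from impulses along a single LVLH axis. The equivalence therefore also holds for the axis-by-axis saturated jumps of~\cite{SVZ}.

\begin{remark}
If the final formation is drift-free, the along-track offsets can be prescribed as well. A tangential impulse $u$, cancelled $M$ revolutions later, restores $w_j$ and shifts the chaser along its orbit in proportion to $Mu$. For large $M$, any given shift is obtained safely and with arbitrarily little fuel.
\end{remark}

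\begin{remark}
For $\umax>u_1$, a goal $\xi'\in\mathcal S$ can be stabilized by state feedback. Take a small box around $\xi'$, in the coordinates given by Lemma~\ref{lem:g}(b). Inside the box, cancel the first nonzero coordinate of $\xi-\xi'$. Outside, fire the first impulse of a safe maneuver that reaches the box with the fewest impulses. This number decreases at each jump outside the box, and no coordinate grows inside it. Hence $\xi'$ is stable and is reached safely in finite time from all of $\mathcal S$. This law is discontinuous, and we claim no robustness for it.
\end{remark}

\begin{remark}
The maneuverability of the chasers matters. For $e=0$, place three passive spacecraft at $1.1\rho\,(\cos(f+2\pi l/3),\sin(f+2\pi l/3))$, $l=0,1,2$, relative to a chaser. All distances exceed $\rho$, but the three keep-out discs cover the sides of a triangle around the chaser. Its position is continuous in time, so no value of $\umax$ lets it leave.
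\end{remark}

\section{Fuel consumption and the second threshold}\label{sec:fuel}
The previous construction makes long detours to prepare each crossing. We now determine when detours can be avoided. Let $J(\xi,\xi')$ be the infimum of the fuel over safe maneuvers from $\xi$ to $\xi'$, equal to $+\infty$ if there are none. For shapes $\xi,\xi'\in\Omega$ and a large size $L$, the formations $L\xi$ and $L\xi'$ are safe, and $J(L\xi,L\xi')\geq L\|\xi'-\xi\|$.

Call $\xi_*$ a \emph{simple contact} if $q_0,\dots,q_N$ are distinct and exactly one offset vanishes. Let $j>k$ be the corresponding pair, $f_*$ the node, and $w_*=w_j-w_k$. The $z$ component of $w_*'(f_*)$ is nonzero, so a unit normal $\nu$ to this vector has $\nu_x\neq0$. For $\eta\in W^N$, set
\[
\ell(\eta)=\nu\cdot(\eta_j-\eta_k)(f_*).
\]
Near $\xi_*$, the complement of $\Omega$ is the zero set of that offset. By \eqref{eq:ds}, which holds at either node, it is a smooth hypersurface with tangent space $\ker\ell$.

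\begin{lemma}\label{lem:contact}
At a simple contact, there are $C,\varepsilon_0>0$ such that $m(\xi_*+\eta)\geq|\ell(\eta)|-C\|\eta\|^2$ whenever $\|\eta\|\leq\varepsilon_0$.
\end{lemma}

\begin{proof}
The other pairs stay a fixed distance apart. The curve $w_*$ vanishes only at $f_*$, with nonzero derivative, so $|w_*(f)|\geq c|f-f_*|$ for $|f-f_*|\leq\pi$. The perturbation $\eta_j-\eta_k$ and its derivative are $O(\|\eta\|)$. If $|f-f_*|\geq C'\|\eta\|$ with $C'$ large, the perturbed curve has norm at least $|\ell(\eta)|$ at $f$. Otherwise its component along $\nu$ is $\ell(\eta)+O(\|\eta\|^2)$, because $\nu\cdot w_*'(f_*)=0$.
\end{proof}

\begin{theorem}\label{thm:fuel}
Let $N\geq1$.
\begin{itemize}
\item[(i)] If $\umax\geq u_2$, then for all $\xi,\xi'\in\Omega$,
\[
\lim_{L\to\infty}J(L\xi,L\xi')/L=\|\xi'-\xi\|.
\]
Moreover, for each $\xi\in\Omega$ and almost every $\xi'$, all sufficiently large $L$ satisfy
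\begin{equation}\label{eq:additive}
J(L\xi,L\xi')\leq L\|\xi'-\xi\|+4N(N+1)u_2 .
\end{equation}
\item[(ii)] If $\umax<u_2$, then for every $M>0$ there are distinct $\xi,\xi'\in\Omega$ such that $J(L\xi,L\xi')\geq ML\|\xi'-\xi\|$ for all large $L$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) At a point outside $\Omega$ that is not a simple contact, either two of the $q_j$ coincide or two offsets vanish. For fixed distinct $q_j$, any two offsets are independent linear functions of the $p_j$. These points thus form a semialgebraic set of codimension at least two, and the rays from $\xi$ that meet it fill a null set. By Sard's theorem for the radial projection from $\xi$, so do the rays tangent to the hypersurface of simple contacts.

For almost every $\xi'$, the segment $[\xi,\xi']$ therefore leaves $\Omega$ only at simple contacts, which it meets transversally. We may also assume that no quartic $R(w_j-w_k)$ vanishes at $\xi'$. There are then at most four contacts per pair, and at most $2N(N+1)$ in total.

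Let $\xi_*$ be one of them and $\eta=\xi'-\xi$. Orient $\nu$ so that $\ell(\eta)>0$. By Lemma~\ref{lem:g}(d), chaser $j$ has an impulse of size $u_2$ whose effect $\gamma\in W^N$ satisfies $\ell(\gamma)>2\rho$. Lemma~\ref{lem:contact} and homogeneity give
\[
m(L\xi_*\pm\zeta)\geq\ell(\zeta)-C\|\zeta\|^2/L,\qquad\|\zeta\|\leq\varepsilon_0L .
\]
For small fixed $\varepsilon$ and large $L$, the right-hand side exceeds $\rho$ at $\zeta=\gamma/2$ and at $\zeta=L\varepsilon\eta$. It is concave in $\zeta$, so it exceeds $\rho$ between these points. The route
\[
L(\xi_*-\varepsilon\eta)\to L\xi_*-\tfrac\gamma2\Rightarrow L\xi_*+\tfrac\gamma2\to L(\xi_*+\varepsilon\eta)
\]
thus consists of two safe segments and one admissible impulse. Its cost exceeds the length of the piece it replaces by at most $\|\gamma\|+u_2\leq2u_2$.

The rest of $[\xi,\xi']$ has compact closure in $\Omega$, and so becomes safe for large $L$. Lemma~\ref{lem:follow} now yields \eqref{eq:additive}. For an arbitrary $\xi'\in\Omega$, apply \eqref{eq:additive} to a nearby point $\xi''$ with $[\xi'',\xi']\subset\Omega$, append this segment, and let $\xi''\to\xi'$.

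(ii) Let $\bar w=(\alpha\sin f,0)$. For $w=(x,z)$ near $\bar w$, let $f_w$ be the zero of $x$ near $0$, and set $\sigma(w)=z(f_w)$. This function is smooth, and it extends homogeneously to a cone around $\bar w$. Since $\bar w$ has no out-of-plane motion, the differential of $\sigma$ at $\bar w$ is $(\tilde x,\tilde z)\mapsto\tilde z(0)$. By Lemma~\ref{lem:g}(c), its norm is at most $2\rho/u_2<2\rho/\umax$. Hence $\sigma$ is $(2\rho/\umax)$-Lipschitz on a ball $\mathcal B$ with center $\bar w$ and some radius $\delta>0$. The same holds on $L\mathcal B$ for every $L>0$.

If $w_1\in L\mathcal B$, safety with respect to the target implies $|\sigma(w_1)|>\rho$. An impulse with both ends in $L\mathcal B$ changes $\sigma(w_1)$ by at most $2\rho$, and so cannot change its sign.

Define $\xi$ and $\xi'$ by $w_1=\bar w\pm\varepsilon\tilde w$, where $\tilde w$ is the multiple of $(0,r\cos f)$ with unit norm and $0<\varepsilon<\delta$. In both, let $w_j=(2j\alpha,0)$ for $j\geq2$. These formations lie in $\Omega$ and give opposite signs to $\sigma(w_1)$. Any safe maneuver from $L\xi$ to $L\xi'$ must then take $w_1$ out of $L\mathcal B$ and back. Its fuel is at least $2L(\delta-\varepsilon)$, whereas $L\|\xi'-\xi\|=2L\varepsilon$. It remains to take $\varepsilon\leq\delta/(M+1)$.
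\end{proof}

\section{Extension to the two-body problem}\label{sec:kepler}
In the nonlinear problem, we call a formation \emph{orbit-safe} if its $N+1$ ellipses, as curves in space, are pairwise more than $\rho$ apart. Fix the target's orbit. In the tubular coordinates $(f,x,z)$ around it, every nearby Keplerian orbit is a graph over $f$. By Section~\ref{sec:pb}, these graphs admit a smooth parametrization $\Psi(w)=w+O(\|w\|^2)$ by small $w\in W$, with the remainder measured in $C^1$. We use it to identify nearby orbits with elements of $W$.

\begin{corollary}
Consider two-body motion with $\umax=\lambda u_1$, where $\lambda$ is fixed.
\begin{itemize}
\item[(i)] If $\lambda>1$, $m(\xi)>1$ and $m(\xi')>1$, then for all small $\rho$ an orbit-safe maneuver joins $\rho\xi$ to $\rho\xi'$.
\item[(ii)] If $\lambda<1$, there is $\varepsilon>0$, independent of $N$ and $\rho$, such that orbit-safe maneuvers keeping all $\|w_j\|\leq\varepsilon$ preserve the isotopy type of the link formed by the orbits.
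\end{itemize}
\end{corollary}

\begin{proof}
By smoothness, an impulse fired at tubular coordinate $\phi$ maps $w$ to
\begin{equation}\label{eq:nl}
w+g_\phi u+O\big((\|w\|+|u|)|u|\big).
\end{equation}
Let $\|w\|,\|w'\|\leq\varepsilon$ and $\mu=\min_f|\Psi(w)-\Psi(w')|$. The distance between the two orbits lies between $(1-O(\varepsilon))\mu$ and $\mu$. Indeed, the graphs have slope $O(\varepsilon)$, and in a tube of radius $O(\varepsilon)$ the Euclidean metric is within a factor $1+O(\varepsilon)$ of the product metric.

For (i), take the maneuver of Theorem~\ref{thm:above} for unit keep-out radius, and multiply its impulses by $\rho$. By \eqref{eq:nl}, its finitely many states are reproduced up to $O(\rho^2)$. Their clearances exceed $\rho$ by a fixed factor, so they are orbit-safe for small $\rho$. By Lemma~\ref{lem:g}(b) and the implicit function theorem, five further impulses of size $O(\rho^2)$ per chaser remove the final error.

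For (ii), safety with respect to the target forces $\rho=O(\varepsilon)$, and hence $\umax=O(\varepsilon)$. Consider the partial impulses $tu$, $t\in[0,1]$. By Lemma~\ref{lem:g}(a) and \eqref{eq:nl}, the graph of the firing chaser moves with $t$ at a uniform speed of at most $2\lambda\rho(1+O(\varepsilon))\leq2\rho$. As in Theorem~\ref{thm:below}, the graphs remain disjoint, which provides the isotopy.
\end{proof}

\section{Numerical illustration}\label{sec:num}
Take $e=0$ and the values used in~\cite{SVZ}, namely $n=0.0011$~rad/s and $\umax=0.2$~m/s. The two thresholds correspond to keep-out radii of $\umax/(2n)\approx91$~m and $2\umax/n\approx364$~m. Up to the first radius, safety is asymptotically free in the sense of Theorem~\ref{thm:fuel}. Between the two, every reconfiguration is feasible, but its relative cost may be arbitrarily large. From the second radius on, a formation is confined to its class.

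For one chaser, the classes can be visited without any dilation. Let $\lambda>1$ and $z=\lambda\rho\sin f$. Fire along-track impulses of size $\lambda u_1$ at $f=0,\pi,0,\pi$, with signs $+,+,-,-$. The ratio $x/(\lambda\rho)$ then takes the values
\[
-1\ \Rightarrow\ -\cos f\ \Rightarrow\ 1\ \Rightarrow\ \cos f\ \Rightarrow\ -1 .
\]
The chaser is in turn below the target's orbit, linked with it, above it, and linked with it in the opposite sense. The clearance equals $\lambda\rho$ at each stage. The first two impulses are a Hohmann transfer across the target's altitude. Theorem~\ref{thm:below} shows that it cannot be replaced by any safe maneuver with impulses of size at most $u_1$, however many are fired.

\section{Conclusion}\label{sec:concl}
This paper identified two exact saturation thresholds for passively safe impulsive control, under linearized Keplerian dynamics, transverse separation and a free transfer time. The first decides whether all safe formations are mutually reachable. The second decides whether safety has a vanishing relative fuel cost in all large formations of fixed shape. Neither depends on the number of spacecraft.

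The construction of Section~\ref{sec:above} may require large excursions, and we made no attempt to optimize its fuel bound. Natural next steps are robust closed-form feedback laws above the first threshold, the optimal fuel between the two thresholds, and the effect of a minimum impulse bit, a deadline or orbital perturbations.

\end{document}
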